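# The staggered grid method and the limits of anytime multiobjective integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well a criterion space search can approximate the nondominated frontier when it may be stopped at any moment. The search accesses an instance only through an exact single-objective solver. Its error is measured by the additive $\varepsilon$-indicator and compared with $\varepsilon_k$, the error of the best $k$ points. For three objectives and any $\delta\in(0,1]$, we give a method that attains and certifies error $(1+\delta)\varepsilon_k$ within $O(k/\delta^3)$ solver calls, for all $k$ simultaneously. The bound depends neither on the size of the frontier nor on the range of the objective values. For every fixed number $p\ge3$ of objectives, we prove that error $\alpha\varepsilon_k$ can be guaranteed within a number of calls depending only on $k$ if and only if $\alpha>p-2$. Above this threshold, polynomially many calls suffice. The lower bound holds for randomized searches using arbitrary scalarizations.

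**Mathematics Subject Classification** 90C29 · 90C10 · 68Q25

## 1 Introduction

The nondominated frontier of a multiobjective integer program is often far larger than anyone has time to compute. Criterion space search methods generate it by solving a sequence of single-objective integer programs (IPs), and they are frequently interrupted long before they finish. What matters then is the quality of the points found so far.

Boland, Charkhgard and Savelsbergh [1] designed the $L$-shape search method for three objectives with this in mind. They wanted one method that uses only small IPs, generates the complete frontier efficiently, and yields a good approximation early in the search. They also argued that performance guarantees are what mathematical programming can offer over evolutionary methods. Their evidence of good early approximations, however, is computational.

The cost of *finishing* a search is well understood. With three objectives, a frontier of $N$ points can be generated with $O(N)$ IPs, whatever the magnitude of the data [3]. We ask for the corresponding guarantee for an *interrupted* search. An IP returns one point, so after $k$ IPs no method can have error below $\varepsilon_k$, the error of the best $k$ points of the frontier. How close to $\varepsilon_k$ can a method get with a number of IPs that depends only on $k$?

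We answer this question for the additive $\varepsilon$-indicator, for any fixed $p\ge 3$, and for methods that use an exact solver as a black box. The upper bounds come from a new method, the *staggered grid method* (SGM). They require only that the feasible set in the criterion space is compact. Let $0<\delta\le1$.

- **Three objectives.** For every $k$, SGM attains and certifies error at most $(1+\delta)\varepsilon_k$ within $O(k/\delta^3)$ IPs (Theorem 12). It is given neither $k$ nor a target error. The linear dependence on $k$ is optimal, and $k=N$ gives a linear bound for the complete frontier.
- **More objectives.** For $p\ge4$, SGM attains and certifies error at most $(p-2+\delta)\varepsilon_k$ within a number of IPs polynomial in $k$ and $1/\delta$ (Theorem 13).
- **The factor cannot be improved.** For $p\ge3$, $k=2^p-p$, and integer objective values in $[0,R]$, attaining error $(p-2)\varepsilon_k$ can require $\Omega(\log R)$ IPs. This holds even with randomization and with arbitrarily complicated scalarizations (Theorem 15).

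Thus three is the largest number of objectives for which a search can come arbitrarily close to the best $k$ points at a cost independent of the data. Every IP solved by SGM is feasible. It adds to the original formulation only $p$ constraints and at most one continuous variable. Our results are theoretical: the constants are large, and we report no computational study.

In Sect. 2, we fix the model and notation. Section 3 discusses earlier work. We describe SGM in Sect. 4, analyze it in Sect. 5, and prove the lower bound in Sect. 6. Section 7 concludes.

## 2 Preliminaries

Consider the problem

$$\min_{x\in\mathcal X} z(x)=(z_1(x),\dots,z_p(x)),\qquad p\ge3.$$

We assume that $\mathcal Y=z(\mathcal X)$ is nonempty and compact. This covers bounded integer and mixed integer programs, and we call every single-objective subproblem an IP. The number $p$ is fixed, and constants in asymptotic notation may depend on it.

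Inequalities between vectors are componentwise, and $a<u$ means that $a_i<u_i$ for all $i$. For a scalar $t$, the vector $v+t$ is obtained by adding $t$ to every component of $v$. The *nondominated frontier* $\mathcal Y_N$ is the set of minimal elements of $\mathcal Y$. We write

$$\mathcal D=\{v\in\mathbb R^p: y\le v\text{ for some }y\in\mathcal Y\}.$$

**Definition 1** The *error* of a finite nonempty set $A\subseteq\mathcal Y$ is its additive $\varepsilon$-indicator [16],

$$\operatorname{err}(A)=\max_{y\in\mathcal Y}\ \min_{a\in A}\ \max_i\,(a_i-y_i).$$

For $k\ge1$, let $\varepsilon_k=\min\{\operatorname{err}(S):S\subseteq\mathcal Y,\ 1\le|S|\le k\}$.

The minimum exists by compactness. The error is nonnegative, and it is zero exactly when $\mathcal Y_N\subseteq A$. It is also called the coverage gap [2]. See [15] for its relation to other quality measures.

**Observation 2** If $\operatorname{err}(S)=\varepsilon$, then for every $v\in\mathcal D$ there is $c\in S$ with $c\le v+\varepsilon$.

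**Definition 3** A *criterion space search* is given a box containing $\mathcal Y$. In each step it chooses, based on the previous answers, a function $\varphi:\mathbb R^p\to\mathbb R\cup\{\infty\}$ that attains its minimum on $\mathcal Y$. The solver returns a minimizer $y\in\mathcal Y$. Such a step counts as one IP. The search has no other access to the instance, and its approximate frontier consists of returned points.

The search is *$\alpha$-competitive* if there is a function $f$ with the following property. For every instance, every way of breaking ties, and every $k$, the error is at most $\alpha\varepsilon_k$ after at most $f(k)$ IPs.

The value $\infty$ expresses constraints. The definition therefore permits bounds on the objectives, $L$-shapes, any number of disjunctions, and any auxiliary variables linked to $x$ through $z(x)$. SGM needs only three operations.

1. For $v\in\mathcal D$, let $\mathrm{MIN}(i,v)=\min\{z_i(x):x\in\mathcal X,\ z(x)\le v\}$.
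2. For $v\in\mathcal D$, let $\mathrm{SUM}(v)$ be a point $z(x)$ minimizing $\sum_i z_i(x)$ subject to $x\in\mathcal X$ and $z(x)\le v$. This point is nondominated, since a point dominating it would be feasible and have a smaller sum.
3. For $u\in\mathbb R^p$, the operation $\mathrm{TEST}(u)$ computes the *depth*
$$d(u)=\max\{t:x\in\mathcal X,\ t\in\mathbb R,\ z(x)+t\le u\}$$
and a point $y\in\mathcal Y$ with $y+d(u)\le u$.

It follows from the definition of depth that

$$d(u)\le d(u')+\max_i\,(u_i-u'_i)\qquad\text{for all }u,u'. \tag{1}$$

We describe the unexplored region by local upper bounds, following [9]. Choose $K$ with $\mathcal Y\subset(-K/3,K/3)^p$. For a finite nonempty set $A\subseteq\mathcal Y$, let

$$Z(A)=\{u\in(-K,K]^p:\text{ no }a\in A\text{ satisfies }a<u\}.$$

Let $U(A)$ be the set of maximal elements of $Z(A)$. We call these elements *zones*. The $i$th *dummy point* has $i$th component $K$ and all other components $-K$. No dummy point is strictly below a zone. The following facts are standard.

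**Proposition 4**

(a) *Every element of $Z(A)$ lies below some zone.*

(b) *For every zone $u$ and every $i$, there is a defining point $a^i$ with $a^i_i=u_i$ and $a^i_j<u_j$ for all $j\neq i$. It belongs to $A$ if $u_i<K$, and is the $i$th dummy point otherwise.*

(c) $\operatorname{err}(A)=\max_{u\in U(A)}d(u)$.

*Proof* For (a), maximize the sum of components over the compact set of elements of $Z(A)$ above the given one. For (b), if $u_i<K$, then every small increase of $u_i$ places a point of the finite set $A$ strictly below $u$.

For (c), take $y\in\mathcal Y$ and let $t=\min_{a\in A}\max_i(a_i-y_i)$. Then $y+t\in Z(A)$, so some zone has depth at least $t$ by (a). Conversely, suppose $y+t'\le u$ for a zone $u$. Then no $a\in A$ satisfies $a<y+t'$, so $\operatorname{err}(A)\ge t'$. □

## 3 Review of existing methods

### 3.1 Generating the complete frontier

For three objectives, the bound proved for the $L$-shape search method is $O(N^2)$ IPs [1], and the method of Dächert and Klamroth [3] needs $O(N)$. Klamroth, Lacour and Vanderpooten [9] obtain $O(N^{\lfloor p/2\rfloor})$ for $p$ objectives. These bounds do not address the error before termination.

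### 3.2 Anytime methods

Sylva and Crema [13], Masin and Bukchin [10], and Ceyhan, Köksalan and Lokman [2] repeatedly add a point that is worst represented by the current set. Our operation TEST is essentially the subproblem used in [2]. Domínguez-Ríos, Chicano and Alba [6] review anytime methods, propose a new one, and evaluate it experimentally.

The rule of adding the worst represented point is not competitive for any factor. Take $H>n$, and let $\mathcal Y$ consist of

$$a=(-2H,H,0)\qquad\text{and}\qquad y^j=(jH,\,n-j,\,0),\quad 0\le j\le n.$$

Start from $a$, which minimizes the sum of the objectives. The rule adds $y^n,y^{n-1},\dots,y^0$ in this order, and the error is at least $H-n$ until the last step. Yet $\{a,y^0\}$ has error at most $n$.

### 3.3 Approximate Pareto sets

Papadimitriou and Yannakakis [11] construct multiplicative approximations from a grid whose size depends on the tolerance and on the encoding length of the objective values. Herzel et al. [7] extend this approach to sets that are exact in one objective.

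Vassilvitskii and Yannakakis [14] and Diakonikolas and Yannakakis [5] compare the *cardinality* of the output with the smallest possible for a prescribed tolerance. For two objectives, [5] also bounds the number of solver calls linearly in this cardinality. For three objectives, both papers obtain nearly minimum cardinality after relaxing the tolerance, with bounds on the number of calls that depend on the encoding length. It is shown in [14] that some relaxation is necessary with an inexact solver. Our lower bound applies to exact solvers, and the loss it forces grows with $p$.

The closest work in viewpoint is that of Daskalakis, Diakonikolas and Yannakakis [4], who compare the *number of solver calls* with the size of an optimal approximation. They treat convex frontiers with two objectives and weighted sum calls, and show that no constant ratio is possible in that setting.

## 4 The staggered grid method

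### 4.1 High-level description

SGM maintains a set $A$ of nondominated points and works in rounds. In each round, it tests some zones and refines the approximation in the deepest one. It does so by rounding the point found there to a grid whose mesh is proportional to the depth, and lowering the result to a minimal grid point of $\mathcal D$. We call this point the *corner*. SGM minimizes the sum of the objectives below the corner. It then *probes*, by relaxing the bounds and minimizing one objective at a time.

To see why this works, fix an optimal set of $k$ points. The minimizer of the sum is represented by one of them, say $c$. If $c$ lies below the corner, the minimizer is almost as good as $c$, at the scale of $\varepsilon_k$, however coarse the grid is. Otherwise, $c$ lies just above a grid plane. The grids are staggered so that no two share a plane, and hence this can happen to $c$ only for boundedly many planes over the entire search. The probes limit how often each such plane recurs.

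A probe iterates the greedy step used for two objectives in [5, 14]. The staggering is in the spirit of the shifting technique of Hochbaum and Maass [8].

### 4.2 Detailed description

Let $r=p-2$, and let $M$ be a positive integer. A *level* is a number $\sigma=ms$, where $s=2^j$ for some $j\in\mathbb Z$ and $m\in\{M,\dots,2M-1\}$. This representation is unique, and we call $s$ the *mesh* of $\sigma$. We have

$$\frac{\sigma}{2M}<s\le\frac{\sigma}{M},$$

and the next level after $\sigma$ is $\sigma+s\le(1+1/M)\sigma$.

The grid $G_s$ is the set of odd multiples of $s/2$. **Grids of different meshes are disjoint.** We write $\lceil\cdot\rceil_s$ for rounding up to $G_s$, componentwise for vectors.

**Algorithm 1:** $\mathrm{REFINE}(y,d)$, for $y\in\mathcal Y$ and $d>0$

1. Let $\sigma$ be the largest level with $(r+1/M)\sigma\le d$, and let $s$ be its mesh.
2. Set $g\leftarrow\lceil y\rceil_s$. For $i=1,\dots,p$ in turn, set $g_i\leftarrow\lceil\mathrm{MIN}(i,g)\rceil_s$. The resulting $g$ is the *corner* of the call.
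3. Add $w=\mathrm{SUM}(g)$ to $A$.
4. For each set $L=\{l_1<\dots<l_r\}\subseteq\{1,\dots,p\}$:
   - Set $v^0=g$.
   - For $t=1,\dots,r$, obtain $v^t$ from $v^{t-1}+\sigma$ by replacing component $l_t$ with $\mathrm{MIN}(l_t,v^{t-1}+\sigma)$.
   - Add $w^L=\mathrm{SUM}(v^r)$ to $A$.

Each minimizer lies below the updated bound vector. Hence all bound vectors belong to $\mathcal D$, and all the IPs are feasible. For $p=3$, a call solves ten IPs and adds at most four points.

SGM also stores the set $Q$ of zones tested so far, with their depths. Define

$$\beta(u)=\min_{u'\in Q}\Big(d(u')+\max_i\,(u_i-u'_i)\Big),\qquad B=\max_{u\in U(A)}\beta(u),$$

where $\beta=\infty$ if $Q$ is empty. Both quantities are updated whenever $A$ or $Q$ changes, which requires no IP. The second parameter of the method is a batch size $b$, which is a positive integer or $\infty$.

**Algorithm 2:** The staggered grid method

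1. Set $A\leftarrow\{\mathrm{SUM}((K,\dots,K))\}$ and $Q\leftarrow\emptyset$.
2. While $B>0$, perform a *round*:
   - (a) Repeat the following up to $b$ times. Choose $u\in U(A)$ maximizing $\beta(u)$, call $\mathrm{TEST}(u)$, and add $u$ to $Q$. Stop repeating early if and only if $d(u)$ equals the value that $\beta(u)$ had when $u$ was chosen.
   - (b) Let $u$ be a deepest zone tested in this round, and let $y$ be the point returned for it. If $d(u)>0$, call $\mathrm{REFINE}(y,d(u))$.

**Proposition 5** *At all times $\operatorname{err}(A)\le B$, and $B$ never increases.*

*Proof* The first claim follows from (1) and Proposition 4(c). Enlarging $Q$ cannot increase $\beta$. When $A$ grows, each new zone lies below an old one by Proposition 4(a), and $\beta$ is monotone in $u$. □

**Proposition 6** *Consider a call $\mathrm{REFINE}(y,d)$ made by SGM, with level $\sigma$, mesh $s$ and corner $g$.*

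(a) *The corner is a minimal element of $\mathcal D\cap G_s^p$.*

(b) *No point $a$ that is in $A$ at the start of the call satisfies $a\le g+r\sigma$.*

(c) $d<(r+p/M)\sigma$.

*Proof* (a) Let $g'\in\mathcal D\cap G_s^p$ satisfy $g'\le g$. The bound vector only decreases in Step 2, so it is always above $g'$. The $i$th minimum is therefore at most $g'_i$, and rounding gives $g_i\le g'_i$. Hence $g'=g$.

(b) Let $u$ be the zone being refined. Since $g<y+s$ and $s\le\sigma/M$, we have $g+r\sigma<y+d\le u$. No point of $A$ is strictly below $u$.

(c) The next level after $\sigma$ fails the condition in Step 1. Thus $d<(r+1/M)(1+1/M)\sigma\le(r+p/M)\sigma$. □

By (b) and Step 3, no two calls have the same corner.

## 5 The number of single-objective IPs

Throughout this section, fix $k$ and a set $S\subseteq\mathcal Y$ with $|S|\le k$ and $\operatorname{err}(S)=\varepsilon_k$. Put

$$\varepsilon=\varepsilon_k,\qquad\gamma=(r+p/M)\,\varepsilon.$$

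These quantities appear only in the analysis.

### 5.1 Counting refinements

A call $\mathrm{REFINE}(y,d)$ is *productive* if $d>\gamma$. By Proposition 6(c), its level satisfies $\sigma>\varepsilon$.

To each productive call, assign a point $c\in S$ with $c\le w+\varepsilon$, where $w=\mathrm{SUM}(g)$. Then

$$c\le g+\varepsilon. \tag{2}$$

The call is an *inner call* if $c\le g$, and a *boundary call* otherwise.

**Proposition 7** *There are at most $3k$ inner calls.*

*Proof* Fix $c\in S$ and consider the first inner call assigned to $c$. The point $c$ is feasible for $\mathrm{SUM}(g)$, so $\sum_iw_i\le\sum_ic_i$. For every $i$, it follows that

$$w_i-c_i\le\sum_{j\ne i}(c_j-w_j)\le(p-1)\varepsilon\le2r\varepsilon.$$

Let a later inner call assigned to $c$ have level $\sigma'$, mesh $s'$ and corner $g'$. Then $w\le c+2r\varepsilon\le g'+2r\varepsilon$. Proposition 6(b) forces $\sigma'<2\varepsilon$.

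The levels in $(\varepsilon,2\varepsilon)$ have at most two different meshes. Moreover, $c\le g'$ and Proposition 6(a) give $g'=\lceil c\rceil_{s'}$. Since corners do not repeat, there are at most two such later calls. □

For a boundary call, choose an index $i$ with $g_i<c_i$, and give the call the *label* $(c,i,g_i,\sigma)$.

**Proposition 8** *At most $4pM^2k$ different labels occur.*

*Proof* If $\varepsilon=0$, there are no boundary calls, by (2). Otherwise, fix $c$ and $i$. By (2), we have $g_i\in[c_i-\varepsilon,c_i)$.

Let $s_0$ be the smallest power of two exceeding $\varepsilon/(2M)$. The mesh of a productive call is greater than $\sigma/(2M)>\varepsilon/(2M)$, so it is at least $s_0$. Hence $g_i$ is a multiple of $s_0/2>\varepsilon/(4M)$. This leaves at most $4M$ values for $g_i$.

Because the grids are disjoint, $g_i$ determines the mesh. Each mesh belongs to $M$ levels. □

**Proposition 9** *If $p=3$, each label occurs at most once. For any $p\ge3$, each label occurs at most $(p-1)(rk+1)^{p-2}$ times.*

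*Proof* Suppose two calls have the same label, with point $c$, index $i$ and level $\sigma$. Let $g$ be the earlier corner and $g'$ the later one. They are distinct minimal elements of the same set $\mathcal D\cap G_s^p$, and $g_i=g'_i$. Thus $g'_j>g_j$ for some $j\ne i$.

Let $L=\{1,\dots,p\}\setminus\{i,j\}$, and consider the point $w^L$ added by the earlier call. It satisfies

$$w^L_i\le g'_i+r\sigma\qquad\text{and}\qquad w^L_j\le g'_j+r\sigma. \tag{3}$$

Suppose first that $p=3$, so that $r=1$ and $L=\{l\}$. By (2), the point $c$ is feasible for $\mathrm{MIN}(l,g+\sigma)$. Applying (2) to the later call gives $w^L_l\le c_l\le g'_l+\sigma$. Together with (3), this contradicts Proposition 6(b) for the later call.

For general $p$, define the *rank* of a corner in component $l$ by

$$\rho_l(g)=\big|\{(\bar c,t)\in S\times\{1,\dots,r\}:\ \bar c_l\le g_l+t\sigma\}\big|\in\{0,\dots,rk\}.$$

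The counted set grows with $g_l$, so equal ranks mean equal sets.

Suppose that $\rho_l(g)=\rho_l(g')$ for all $l\in L$, and consider step $t$ of the probe for $L$. Since $v^{t-1}\in\mathcal D$ and $\sigma>\varepsilon$, Observation 2 gives $c^t\in S$ with $c^t\le v^{t-1}+\sigma$. This point is feasible for the IP of step $t$, and component $l_t$ has not been replaced before. Hence

$$v^t_{l_t}\le c^t_{l_t}\le g_{l_t}+t\sigma.$$

Equality of the ranks gives $c^t_{l_t}\le g'_{l_t}+t\sigma$. The remaining steps add $(r-t)\sigma$ to this component, so $w^L_{l_t}\le g'_{l_t}+r\sigma$. This holds for every $t$, and with (3) it again contradicts Proposition 6(b).

The calls with a given label therefore have distinct rank vectors $(\rho_l)_{l\ne i}$. None of these vectors is strictly below another, since the corresponding corners would then be comparable. So each line with direction $(1,\dots,1)$ contains at most one of them.

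Every such line meeting $\{0,\dots,rk\}^{p-1}$ contains a point of that set with a zero component. There are at most $(p-1)(rk+1)^{p-2}$ such points. □

**Corollary 10** *The number of productive calls is at most $P$, where $P=(12M^2+3)k$ for $p=3$, and*

$$P=3k+4p(p-1)M^2k(rk+1)^{p-2}=O(M^2k^{p-1})\qquad\text{for }p\ge4.$$

### 5.2 Counting tests with three objectives

It remains to bound the tests that find little depth. With three objectives, the number of zones at any one moment is linear in $|A|$. This is not enough, because a single new point can replace many zones, and this can happen repeatedly. The next proposition bounds the shallow zones tested over the whole search. Its three-way orientation is reminiscent of Schnyder's treatment of orders of dimension three [12].

**Proposition 11** *Let $p=3$, let $h\ge1$ be an integer, and let $\Gamma\ge0$. Let $\emptyset\ne A_1\subseteq\dots\subseteq A_W\subseteq\mathcal Y$ with $|A_W|\le n$, and let $u^t\in U(A_t)$ for each $t$. Suppose that*

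$$d(u^t)\le h\Gamma\ \text{ for all }t,\qquad \max_i\,(u^t_i-u^{t'}_i)>\Gamma\ \text{ for all }t'<t. \tag{4}$$

*Then $W\le(12h+3)(n+1)$.*

*Proof* Fix defining points $a^1(u),a^2(u),a^3(u)$ for each zone $u$ of the sequence. For each $i$, there are at most $n+1$ possibilities for $a^i(u)$. For $\{i,j,l\}=\{1,2,3\}$, say that $u$ has the arrow $i\to j$ if $a^i_l(u)\ge a^j_l(u)$. We claim the following.

(∗) If $u'$ has the arrow $i\to j$, and a later zone $u$ has $a^i(u)=a^i(u')$, then $u_i=u'_i$ and $u_j\le u'_j$.

The equality is immediate. For the inequality, note that $a^j_i(u')<u'_i=u_i$ and $a^j_l(u')\le a^i_l(u)<u_l$. Since $u$ is later, $a^j(u')$ is not strictly below $u$. Therefore $u_j\le a^j_j(u')=u'_j$, which proves (∗).

Every pair of indices carries at least one arrow. So a zone has an index with two outgoing arrows, or it has one of the two directed 3-cycles.

Suppose $u'$ has two arrows leaving $i$. By (∗), a later zone with the same $i$th defining point would lie below $u'$, contrary to (4). Thus $u'$ is the last zone with that $i$th defining point. There are at most $3(n+1)$ zones of this kind.

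Now consider only the zones with the cycle $1\to2\to3\to1$, and read indices modulo 3. For each $i$, partition these zones into *$i$-groups* according to $a^i(u)$, and order each group by time. Along an $i$-group, $u_i$ is constant and $u_{i+1}$ is nonincreasing, by (∗). By (4), $u_{i+2}$ then increases by more than $\Gamma$ at each step.

Call a zone *early* if it is among the first $h$ members of at least one of its three groups, and *late* otherwise. There are at most $3h(n+1)$ early zones. The first member of an $i$-group already satisfies $a^i_{i+2}(u)<u_{i+2}$. Hence every late zone satisfies

$$a^i_{i+2}(u)<u_{i+2}-h\Gamma\qquad(i=1,2,3). \tag{5}$$

Let $u$ be late, and let $u'$ be its immediate predecessor in its 1-group. We show that $u'$ is early. Suppose it is late.

The point $a^3(u')$ has first component less than $u'_1=u_1$ and third component $u'_3<u_3$. It is not strictly below $u$, so $u_2\le a^3_2(u')$. Put $q=a^2(u)$. Using (5) for both zones, and the arrow $1\to2$ of $u$, we obtain

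$$
\begin{aligned}
q_1&<u_1-h\Gamma=u'_1-h\Gamma,\\
q_2&=u_2\le a^3_2(u')<u'_2-h\Gamma,\\
q_3&\le a^1_3(u)=a^1_3(u')<u'_3-h\Gamma.
\end{aligned}
$$

The second line shows that $u_2<K$, so $q\in\mathcal Y$. But then $d(u')>h\Gamma$, contrary to (4).

Distinct late zones have distinct predecessors, so at most $6h(n+1)$ zones have this cycle. The reverse cycle is symmetric. Adding the three counts proves the bound. □

### 5.3 The guarantees

**Theorem 12** *Let $p=3$, let $\mathcal Y$ be nonempty and compact, and let $0<\delta\le1$. Run SGM with $M=\lceil4/\delta\rceil$ and $b=100(M+3)$. For every $k\ge1$,*

$$\operatorname{err}(A)\le B\le(1+\delta)\varepsilon_k$$

*holds after at most $1+5(12M^2+3)(b+10)k=O(k/\delta^3)$ IPs, and at all later times. If $|\mathcal Y_N|=N$ is finite, SGM terminates with $A=\mathcal Y_N$ after $O(N/\delta^3)$ IPs.*

*Proof* Put $h=M+3$ and $\Gamma=\varepsilon/M$. Then $\gamma=h\Gamma$, $b=100h$, and $\gamma+\Gamma\le(1+\delta)\varepsilon$.

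Suppose that $B>\gamma+\Gamma$ after $T\ge1$ complete rounds. By Proposition 5, every zone tested in these rounds had $\beta(u)>\gamma+\Gamma$ when it was chosen.

Call a round *idle* if it makes no productive call. At least $T-P$ of the rounds are idle, by Corollary 10. All zones tested in an idle round have depth at most $\gamma$. Such a round therefore does not stop early, and it contains exactly $b$ tests.

List all zones tested in idle rounds in order of time. If $u'$ precedes $u$ in this list, then at the moment $u$ was chosen,

$$\gamma+\Gamma<\beta(u)\le d(u')+\max_i\,(u_i-u'_i)\le\gamma+\max_i\,(u_i-u'_i).$$

So the list satisfies (4). Since $|A|\le4T+1$, Proposition 11 yields

$$100h\,(T-P)\le(12h+3)(4T+2)\le78hT.$$

Hence $T<5P$. It follows that $B\le\gamma+\Gamma$ after at most $5P$ rounds, and each round solves at most $b+10$ IPs.

For the last statement, take $k=N$. Then $\varepsilon_k=0$, so SGM reaches $B=0$ and stops with $\operatorname{err}(A)=0$. All points of $A$ are nondominated, so $A=\mathcal Y_N$. □

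The dependence on $k$ is optimal. If the frontier has exactly $k$ points, then $\varepsilon_k=0$, and every competitive search must solve at least $k$ IPs to find them.

**Theorem 13** *Let $p\ge4$, let $\mathcal Y$ be nonempty and compact, and let $0<\delta\le1$. Run SGM with $M=\lceil p/\delta\rceil$ and $b=\infty$. For every $k\ge1$,*

$$\operatorname{err}(A)\le B\le(p-2+\delta)\varepsilon_k$$

*holds after $O\big((k^{p-1}/\delta^2)^p\big)$ IPs, and at all later times.*

*Proof* A zone that has been tested before has $\beta(u)=d(u)$, so testing it again ends Step 2(a). Since $U(A)$ is finite, every round is finite. The last test of a round has depth equal to the value of $B$ when that zone was chosen.

Thus, if $B>\gamma$ after $T$ rounds, each of these rounds made a productive call. By Corollary 10, we have $B\le\gamma\le(p-2+\delta)\varepsilon$ after at most $P+1$ rounds.

At that point $A$ has $n=O(P)$ elements. By Proposition 4(b), each component of a zone tested so far takes one of at most $n+1$ values. Each round repeats at most one test. Hence there were at most $(n+1)^p+P+1$ tests, and $O(P)$ other IPs. □

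If larger IPs are acceptable, Step 2(a) can be replaced by a single disjunctive IP that computes $\operatorname{err}(A)$ and a worst represented point $y$, as in [10, 13]. No point of $A$ is strictly below $y+\operatorname{err}(A)$, so Proposition 6 and Corollary 10 remain valid for the calls $\mathrm{REFINE}(y,\operatorname{err}(A))$. Error $(p-2+\delta)\varepsilon_k$ is then reached within $O(k^{p-1}/\delta^2)$ IPs, and within $O(k/\delta^2)$ IPs when $p=3$.

## 6 A lower bound for all criterion space searches

The factor $p-2$ arises in SGM because a probe relaxes the bounds $p-2$ times. We now show that no search can avoid this loss. We first construct a point that is hard to find with any scalarization, and then build an instance around it.

### 6.1 Hiding a point

Let $m\ge1$, $n=p^m$ and $V=\{1,\dots,n\}^p$. For $v\in V$, write each $v_l-1$ in base $p$ with $m$ digits, most significant first. For $\xi_1,\dots,\xi_t\in\mathbb Z_p$, define the block

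$$C(\xi_1,\dots,\xi_t)=\{v\in V:\text{ digit }j\text{ of }v_l-1\text{ is }(\xi_j+l)\bmod p\ \text{ for all }l\text{ and all }j\le t\}.$$

Given $\xi\in\mathbb Z_p^m$, let $\theta$ be the single element of $C(\xi_1,\dots,\xi_m)$. Define the *decoys* by

$$F_t=C(\xi_1,\dots,\xi_{t-1},\xi_t+1),\qquad F=F_1\cup\dots\cup F_m.$$

A decoy in $F_t$ agrees with $\theta$ in the first $t-1$ digits of every component. Its $t$th digit is larger, except in the one component where that digit wraps around. Therefore

$$\text{every }v\in F\text{ satisfies }v_l>\theta_l\text{ for all but one index }l. \tag{6}$$

**Proposition 14** *Fix maps $\psi_1,\dots,\psi_J:V\to\mathbb R^p$, and write $\Psi(X)=\bigcup_j\psi_j(X)$. For each $\xi$, let $\mathcal Y(\xi)$ satisfy $\Psi(F)\subseteq\mathcal Y(\xi)\subseteq\Psi(F\cup\{\theta\})$. Suppose that all these instances are presented with the same bounding box, and that the solver breaks ties lexicographically.*

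*Then for every randomized criterion space search there is a $\xi$ such that, with probability at least $1/2$, the first $\lfloor m/(2pJ)\rfloor$ answers on $\mathcal Y(\xi)$ all lie in $\Psi(F)$.*

*Proof* By averaging, it suffices to prove the probability bound for a deterministic search and a uniformly random $\xi$. We reveal $\xi_1,\xi_2,\dots$ gradually, so that the answers given so far are always determined by the revealed digits.

Consider the next IP. Its function $\varphi$ and the tie-breaking rule define a total order $\preceq$ on $\mathbb R^p$. Let $\xi_t$ be the first unrevealed digit. For each $j$, consider the $\preceq$-least value of $\psi_j$ on the union of the $p$ blocks $C(\xi_1,\dots,\xi_{t-1},\eta)$, $\eta\in\mathbb Z_p$. Choose an index $\eta_j$ of a block on which this value is attained.

Now reveal $\xi_t$, and say that $j$ is *settled* for this IP if $\xi_t+1=\eta_j$. In that case, some point of $\psi_j(F_t)$ precedes or equals every point of $\psi_j(C(\xi_1,\dots,\xi_t))$. The block $C(\xi_1,\dots,\xi_t)$ contains $\theta$ and all the sets $F_{t'}$ with $t'>t$.

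Continue revealing digits in this way until every $j$ has been settled at least once for this IP, or the digits run out. In the first case, let $\xi_t$ be the last digit revealed. The answer is then the least point of $\Psi(F_1\cup\dots\cup F_t)$. It lies in $\Psi(F)$ and is determined by the revealed digits.

Each new digit settles a given $j$ with conditional probability $1/p$. An IP therefore consumes at most $pJ$ digits in expectation. By Markov's inequality, $T$ IPs consume all $m$ digits with probability at most $pJT/m$. This is at most $1/2$ when $T\le m/(2pJ)$. □

### 6.2 The threshold

**Theorem 15** *Let $p\ge3$, $k=2^p-p$, $m\ge 2pk$ and $R=p^{m+1}(p^m+1)$. Suppose that the solver breaks ties lexicographically. For every randomized criterion space search, there is an instance with $\mathcal Y\subseteq\{0,\dots,R\}^p$ on which, with probability at least $1/2$, the points returned by the first*

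$$\left\lfloor\frac{m}{2pk}\right\rfloor=\Omega(\log R)$$

*IPs have error greater than $(p-2)\varepsilon_k$.*

*Proof* Let $n=p^m$ and $E=n+1$. For each $I\subseteq\{1,\dots,p\}$ with $|I|\ge2$, let $v^I$ be obtained from $v$ by setting the components outside $I$ to zero, and define

$$\psi_I(v)=\big((p-|I|)E+v^I_1,\ \ pE\,v^I_2,\ \dots,\ pE\,v^I_p\big).$$

Add the constant map with value $o=((p-1)E,0,\dots,0)$. This gives $J=k$ maps, all with values in $\{0,\dots,R\}^p$. Take $\mathcal Y=\Psi(F\cup\{\theta\})$. Like any finite set of integer vectors, this is the criterion space image of a binary program that selects one vector.

For $v\in F$ and $|I|\ge2$, property (6) provides an index $i\in I$ such that

$$v_l>\theta_l\quad\text{for all }l\in I\setminus\{i\}.$$

We first show that $\varepsilon_k\le E$. The set $S=\Psi(\{\theta\})$ has at most $k$ points. If $|I|\ge3$, then $\psi_{I\setminus\{i\}}(\theta)\le\psi_I(v)+E$. If $|I|=2$, then $o\le\psi_I(v)+E$. Hence $\operatorname{err}(S)\le E$.

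Next, consider the feasible point

$$y^*=\psi_{\{1,\dots,p\}}(\theta)=(\theta_1,\ pE\theta_2,\ \dots,\ pE\theta_p).$$

Every point of $\Psi(F)$ exceeds $y^*$ by more than $(p-2)E$ in some component:

- For $o$, the difference in the first component is at least $(p-1)E-n>(p-2)E$.
- For $\psi_I(v)$, if $I\setminus\{i\}$ contains an index $l\ge2$, the difference in component $l$ is at least $pE$.
- Otherwise $I\setminus\{i\}=\{1\}$, so $|I|=2$. The difference in the first component is $(p-2)E+v_1-\theta_1>(p-2)E$.

Every nonempty subset of $\Psi(F)$ therefore has error greater than $(p-2)E\ge(p-2)\varepsilon_k$. Proposition 14 completes the proof. □

In Theorem 15, $k$ is fixed while $m$ is arbitrarily large. Together with Theorems 12 and 13, this gives the exact threshold.

**Corollary 16** *Let $p\ge3$. An $\alpha$-competitive criterion space search for problems with $p$ objectives and compact $\mathcal Y$ exists if and only if $\alpha>p-2$. The same holds when the problems are restricted to bounded pure integer programs.*

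### 6.3 The choice of indicator

Among the measures used in [1] is max coverage. Up to a normalization that depends only on the instance, it is the largest Euclidean distance from a point of $\mathcal Y_N$ to the approximate frontier $A\subseteq\mathcal Y_N$. No analogue of Theorem 12 holds for this measure, with any constant factor.

**Proposition 17** *Let $p=3$ and $m\ge12$, and suppose that the solver breaks ties lexicographically. For every randomized criterion space search, there is an integer instance on which the following holds with probability at least $1/2$. Every nonempty set of nondominated points returned by the first $\lfloor m/12\rfloor$ IPs has max coverage at least $3^m/\sqrt2$ times that of the best two nondominated points.*

*Proof* Let $n=3^m$, and define

$$\psi_1(v)=(v_1,v_2,0),\qquad\psi_2(v)=(v_1,v_2,n^2),\qquad\mathcal Y=\Psi(F)\cup\{\psi_2(\theta)\}.$$

By (6), the point $\psi_2(\theta)$ is nondominated. All points of $\psi_2(F)$ are dominated, so the rest of the frontier lies in $\psi_1(F)$. Thus $\psi_2(\theta)$ and any other nondominated point cover the frontier within distance $\sqrt2\,n$.

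On the other hand, every nondominated point of $\Psi(F)$ is at distance at least $n^2$ from $\psi_2(\theta)$. Apply Proposition 14 with $J=2$. □

## 7 Conclusion

For three objectives and the additive $\varepsilon$-indicator, the aims behind the $L$-shape search method can be met together, with worst-case guarantees. A single method using small, feasible IPs comes within any fixed factor greater than one of the best $k$ points after $O(k)$ IPs, for every $k$. It also generates a finite frontier with linearly many IPs. For $p\ge3$ objectives, the factors that a black-box search can achieve at a cost depending only on $k$ are exactly those greater than $p-2$.

Three questions remain open.

1. For $p\ge4$, we have determined the threshold but not the best dependence on $k$. We do not expect the exponent in Theorem 13 to be optimal.
2. The hypervolume gap, which is also used in [1], is not covered by our results.
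3. REFINE solves a constant number of IPs and can be added to existing methods based on local upper bounds. Whether it improves their early approximations in practice calls for a computational study.

## References

1. Boland, N., Charkhgard, H., Savelsbergh, M.: The $L$-shape search method for triobjective integer programming. Math. Program. Comput. **8**, 217–251 (2016)
2. Ceyhan, G., Köksalan, M., Lokman, B.: Finding a representative nondominated set for multi-objective mixed integer programs. Eur. J. Oper. Res. **272**, 61–77 (2019)
3. Dächert, K., Klamroth, K.: A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems. J. Glob. Optim. **61**, 643–676 (2015)
4. Daskalakis, C., Diakonikolas, I., Yannakakis, M.: How good is the Chord algorithm? SIAM J. Comput. **45**, 811–858 (2016)
5. Diakonikolas, I., Yannakakis, M.: Small approximate Pareto sets for biobjective shortest paths and other problems. SIAM J. Comput. **39**, 1340–1371 (2009)
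6. Domínguez-Ríos, M.Á., Chicano, F., Alba, E.: Effective anytime algorithm for multiobjective combinatorial optimization problems. Inf. Sci. **565**, 210–228 (2021)
7. Herzel, A., Bazgan, C., Ruzika, S., Thielen, C., Vanderpooten, D.: One-exact approximate Pareto sets. J. Glob. Optim. **80**, 87–115 (2021)
8. Hochbaum, D.S., Maass, W.: Approximation schemes for covering and packing problems in image processing and VLSI. J. ACM **32**, 130–136 (1985)
9. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**, 767–778 (2015)
10. Masin, M., Bukchin, Y.: Diversity maximization approach for multiobjective optimization. Oper. Res. **56**, 411–424 (2008)
11. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st Annual Symposium on Foundations of Computer Science, pp. 86–92 (2000)
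12. Schnyder, W.: Planar graphs and poset dimension. Order **5**, 323–343 (1989)
13. Sylva, J., Crema, A.: A method for finding well-dispersed subsets of non-dominated vectors for multiple objective mixed integer linear programs. Eur. J. Oper. Res. **180**, 1011–1027 (2007)
14. Vassilvitskii, S., Yannakakis, M.: Efficiently computing succinct trade-off curves. Theor. Comput. Sci. **348**, 334–356 (2005)
15. Warnow, L.: A common quality theory for approximations of the nondominated set in multi-objective optimization. arXiv:2612.38840 (2026)
16. Zitzler, E., Thiele, L., Laumanns, M., Fonseca, C.M., Grunert da Fonseca, V.: Performance assessment of multiobjective optimizers: an analysis and review. IEEE Trans. Evol. Comput. **7**, 117–132 (2003)
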